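# THE COEFFICIENT BOUND IN THE METHOD OF SIEVES: THRESHOLDS FOR THE DRIFT OF A RECURRENT DIFFUSION IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The drift of a recurrent diffusion can be recovered from one long path by maximizing the likelihood over a growing family of functions. Geman [11] proved this on the line for families of the form

$$\Big\{\sum_{j\le m}a_j\psi_j:\ \sum_{j\le m}|a_j|\le R\Big\}.$$

The "dictionary" $\psi_1,\psi_2,\ldots$ is an essentially arbitrary uniformly bounded sequence with dense span. If $n$ is the time spent in the interval of estimation, then $m$ is at most of order $n^{1-\delta}$, and $R$ is a power of $\log m$. Later work gives rates for recurrent diffusions on the line (Loukianova and Loukianov [15]), and treats wavelet expansions (Nickl and Ray [17]) and $\ell_1$ penalties ([1], [2], [6]) in several dimensions. These multidimensional results assume ergodicity or periodicity, together with regularity or eigenvalue conditions on the functions used.

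This paper asks how large $R$ can be under assumptions as weak as Geman's. The likelihood sees a function only along the path, whereas the error is measured over a whole region. On the line, local time makes these two norms comparable (compare van der Vaart and van Zanten [19]). In two or more dimensions the path leaves holes, and a function with large coefficients can hide in them.

Consider a recurrent solution of

$$dx_t=g(x_t)\,dt+\sigma\,dw_t \tag{1.1}$$

in $\mathbb R^d$, $d\ge2$, where $g$ is Lipschitz, $\sigma>0$ is a constant and $x_0$ is fixed. The drift is to be estimated on a cube, with $m$ of order $n^{1-\delta}$. We find the limits on $R$ for almost sure $L_2$ consistency with every dictionary:

(1) In the plane, $R=\exp(\kappa n/\log n)$ is allowed if $\kappa<\pi\sigma^2p_*/(1-\delta)$, and is not allowed if the reverse strict inequality holds. Here $p_*$ is the minimum of the invariant density on the cube, normalized to have integral one there.

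(2) For $d\ge3$, the necessary and sufficient condition is
$$R=o\big(n^{d/(2d-4)}(\log n)^{-(d-1)/(d-2)}\big).$$

Both statements hold for each such diffusion, whether positive or null recurrent. Beyond these limits we construct a dictionary, depending on the diffusion and on $R$, for which every choice of maximizer is almost surely inconsistent.

For independent observations, the corresponding theory allows radii of order $\sqrt n$, up to logarithms (Greenshtein and Ritov [12]; Bartlett, Mendelson and Neeman [3]). Much more is impossible there, since $n$ points can miss a set of probability $1/n$. The limits (1) and (2) exceed $\sqrt n$ by an exponential and a polynomial factor, respectively. I know of no earlier determination of either one.

Several tools are borrowed. The planar argument combines the Feynman–Kac method of Wu [20] with a trace inequality of Sutter, Berta and Tomamichel [18]. Inequalities of that kind were applied to Markov chains by Garg, Lee, Song and Srivastava [10]. For $d\ge3$ we use a one-sided variant of the entropic descent bound of Burstein, Iosevich and Krause [5]. It is proved below for completeness and is not claimed as new. The examples use a theorem on random polytopes due to Litvak, Pajor, Rudelson and Tomczak-Jaegermann [14].

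## 2. STATEMENT OF MAIN RESULT

Throughout, $d\ge2$ and the following two assumptions are in force.

**A1.** The drift $g:\mathbb R^d\to\mathbb R^d$ is globally Lipschitz.

**A2.** The process is recurrent: almost surely it visits every open ball at arbitrarily large times.

Fix a cube $D=[\lambda_1,\lambda_2]^d$, and put

$$\mathcal J(t)=\int_0^t 1_D(x_s)\,ds,\qquad \tau_n=\inf\{t:\mathcal J(t)>n\}.$$

By [13] and [4], $\mathcal J(t)\to\infty$, and there is an invariant measure $\mu$ with $\mu(D)=1$ and with a positive continuous density $p$. For every starting point and every bounded Borel $V$ of compact support,

$$\frac1{\mathcal J(t)}\int_0^tV(x_s)\,ds\to\int V\,d\mu\quad\text{almost surely.}\tag{2.1}$$

Write $\mathcal C$ for the restriction of $\mu$ to $D$ and $\|\cdot\|$ for the norm of $L_2(\mathcal C)$, and let $p_*=\min_Dp$.

A *dictionary* is a sequence of Borel fields $\psi_j:D\to\mathbb R^d$, extended by zero off $D$, such that

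a. $|\psi_j(x)|\le1$ for all $x$ and $j$;

b. the span of the $\psi_j$ is dense in $L_2(\mathcal C)$.

Fix $k_3>0$ and $0<\delta<1$, and put $m(n)=\lfloor k_3n^{1-\delta}\rfloor$. Let $R:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. For integers $m_t\to\infty$ with $m_t\le m(\mathcal J(t))$, the sieve is

$$S_t=\Big\{\sum_{j=1}^{m_t}a_j\psi_j:\ \sum_{j=1}^{m_t}|a_j|\le R(\mathcal J(t))\Big\}.$$

As in [11], $M_t$ is the set of maximizers over $S_t$ of

$$\ell_t(\alpha)=\int_0^t\alpha(x_s)\cdot dx_s-\frac12\int_0^t|\alpha(x_s)|^2\,ds.$$

The planar threshold comes from the following inequality. For an open disc $B\supset D$, let $\nu=\mu|_B/\mu(B)$ and $\tau_n^B=\inf\{t:\int_0^t1_B(x_s)\,ds>n\mu(B)\}$.

**Proposition.** *Assume* A1 *and* A2, *with $d=2$. Fix $B$ and $0<\epsilon<1$. There is a $K_0$ for which the following holds for all $K\ge K_0$, $m\ge1$ and $n>0$. If $\Phi$ is a Borel function with values in the symmetric $m\times m$ matrices, vanishing off $D$, with $0\preceq\Phi\preceq KI$ and $\int\Phi\,d\mathcal C=I$, then*

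$$\mathsf P_\nu\Big(\lambda_{\min}\Big(\int_0^{\tau^B_n}\Phi(x_s)\,ds\Big)\le\epsilon^2n\Big)\le m\exp\Big\{-(1-\epsilon)^3\,\frac{2\pi\sigma^2p_*\,n}{\log K}\Big\}.$$

Thus a time of order $\log K\log m$ suffices, whereas the corresponding bound for independent sampling asks for order $K\log m$ points [7]. For step functions on squares of side $r$, both $K$ and $m$ are of order $r^{-2}$, and the time is about $2(\log r)^2/(\pi\sigma^2p_*)$. This agrees with the cover time constant of Dembo, Peres, Rosen and Zeitouni [9].

Now define

$$\kappa^*=\frac{\pi\sigma^2p_*}{1-\delta},\qquad \kappa(R)=\limsup_{n\to\infty}\frac{\log n}{n}\log R(n)\qquad(d=2),$$

$$R^*(n)=n^{d/(2d-4)}(\log n)^{-(d-1)/(d-2)}\qquad(d\ge3).$$

**Theorem.** *Assume* A1 *and* A2.

(i) *Suppose that $d=2$ and $\kappa(R)<\kappa^*$, or that $d\ge3$ and $R(n)/R^*(n)\to0$. Then, for every dictionary,*

$$\sup_{\alpha\in M_t}\|\alpha-g\|\to0\quad\textit{almost surely.}$$

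(ii) *Suppose that $d=2$ and $\kappa(R)>\kappa^*$, or that $d\ge3$ and $\limsup R(n)/R^*(n)>0$. Take $m_t=m(\mathcal J(t))$. Then there is a dictionary for which*

$$\limsup_{t\to\infty}\ \inf_{\alpha\in M_t}\|\alpha-g\|>0\quad\textit{almost surely.}$$

*Its members are Lipschitz on $D$, and their span is uniformly dense in the continuous fields on $D$.*

The case $\kappa(R)=\kappa^*$ is not decided. It does not affect the choice of a rule that must work for all drifts, because $g(x)=-Lx$ gives $p_*\to0$ as $L\to\infty$. Hence, in the plane, $R$ gives consistency for all dictionaries and all drifts satisfying A1 and A2 if and only if $\log R(n)=o(n/\log n)$.

## 3. PROOF OF THE THEOREM

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $t$. Write $f_a=\sum a_j\psi_j$, $|a|_1=\sum|a_j|$, and

$$\|f\|_t^2=\frac1{\mathcal J(t)}\int_0^t1_D(x_s)|f(x_s)|^2ds,\qquad Z_t(f)=\int_0^t1_D(x_s)f(x_s)\cdot dw_s.$$

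We begin with three preliminary facts. First, by the Gaussian estimates in [16], the transition density satisfies, for $0<s\le1$,

$$q_s(x,y)\le Cs^{-d/2}\ \ (x,y\in\mathbb R^d),\qquad q_s(x,y)\ge cs^{-d/2}e^{-C|x-y|^2/s}\ \ (x,y\in D).\tag{3.1}$$

Second, define stopping times

$$e_1=\inf\{t\ge0:x_t\in D\},\qquad e_{k+1}=\inf\{t\ge e_k+1:x_t\in D\}.$$

The intervals $[e_k,e_k+1]$ contain all visits to $D$, so $e_k+1\le\tau_n$ for $k\le n$. By (3.1), each interval adds at least $c$ to $\mathcal J$ in conditional mean. Hence $\mathsf E\,\#\{k:e_k\le\tau_n\}\le Cn$ for $n\ge1$. Another use of (3.1) gives, for $V\ge0$ vanishing off $D$ and $0<h\le1$,

$$\mathsf E\int_0^{\tau_n}V(x_s)\,ds\le Cn\Big(h\sup V+\int V\,d\mathcal C\int_h^1s^{-d/2}ds\Big).\tag{3.2}$$

Third, let $X$ be a continuous vector local martingale with $X_0=0$ and bracket $G$. Averaging $\exp(\xi\cdot X_t-\frac12\xi^TG_t\xi)$ over a standard Gaussian $\xi$ gives a nonnegative supermartingale (see [8]). Its maximal inequality reads

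$$\mathsf P\big(X_t^T(I+G_t)^{-1}X_t\ge\log\det(I+G_t)+2u\ \text{ for some }t\big)\le e^{-u}.\tag{3.3}$$

The Theorem rests on three lemmas.

**Lemma 1.** *Under the hypothesis of* (i) *there is a $C$ such that, almost surely as $t\to\infty$,*
$$\|f\|^2\le C\|f\|_t^2+o(1)\quad\textit{uniformly in }f\in2S_t.$$

**Lemma 2.** *Under the hypothesis of* (i), *almost surely as $t\to\infty$,*
$$|Z_t(f)|/\mathcal J(t)\le o(1)\,(1+\|f\|+\|f\|_t)\quad\textit{uniformly in }f\in2S_t.$$

**Lemma 3.** *Under the hypothesis of* (ii) *there is an $\epsilon_0>0$ with the following property. Let $\psi_1,\ldots,\psi_{m'}$ be Lipschitz on $D$ and bounded by one, and let $l\ge1$. For some $n'\ge l$, this list can be extended to a list of $m(n')$ such fields so that, at $t=\tau_{n'}$,*
$$\mathsf P\big(\|\alpha-g\|>\epsilon_0\text{ for all }\alpha\in M_t\big)\ge1-2^{-l}.$$

Grant these for the moment. To prove (i), fix $\epsilon>0$ and choose $f_0$ in the span of the dictionary with $\|f_0-g\|<\epsilon$. For large $t$ we have $f_0\in S_t$ and, by (2.1), $\|f_0-g\|_t<\epsilon$. Let $\alpha\in M_t$ and $f=\alpha-f_0\in2S_t$. The inequality $\ell_t(\alpha)\ge\ell_t(f_0)$ says that

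$$\|\alpha-g\|_t^2\le\|f_0-g\|_t^2+2\sigma Z_t(f)/\mathcal J(t).$$

By Lemmas 1 and 2,

$$\|f\|_t^2\le4\epsilon^2+4\sigma Z_t(f)/\mathcal J(t)\le4\epsilon^2+o(1)(1+\|f\|_t).$$

So $\|f\|_t\le2\epsilon+o(1)$. Lemma 1 now gives $\|\alpha-g\|\le C\epsilon+o(1)$, uniformly in $\alpha\in M_t$. This proves (i).

To prove (ii), fix a sequence of polynomial fields, bounded by one on $D$, whose span is uniformly dense. At stage $l$, append the $l$-th of them to the list and then apply Lemma 3. Later stages do not change the sieve at the time $\tau_{n'}$ of stage $l$. The Borel–Cantelli lemma gives (ii).

We now prove the Proposition and the lemmas.

### Proof of the Proposition

*Step 1: a Poincaré inequality.* For $u\in H^1(B;\mathbb C^m)$ put

$$\mathcal E(u)=\frac{\sigma^2}2\int_B|\nabla u|^2p\,dx,\qquad\mathcal V(u)=\int u^*\Phi u\,d\mathcal C,\qquad\Gamma=\frac{\log K}{(1-\epsilon)\,2\pi\sigma^2p_*}.$$

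We claim that, for $K\ge K_0$ with $K_0$ independent of $m$ and $\Phi$,

$$\|u\|_{L_2(\nu)}\le\mathcal V(u)^{1/2}+(\Gamma\mathcal E(u))^{1/2}.\tag{3.4}$$

Fix $\rho\le1$ so small that the closed $\rho$-neighborhood of $D$ lies in $B$ and $p\ge(1-\epsilon/2)p_*$ there. Let $v=\int u\,d\nu$ and $r=K^{-1/2}<\rho$. Let $u_s(x)$ be the mean of $u$ over the circle of radius $s$ about $x$. The usual Poincaré, translation and trace inequalities give

$$\|u-v\|_{L_2(\nu)}+r^{-1}\|u_r-u\|+\sup_{x\in D}|u_\rho(x)-v|\le C\mathcal E(u)^{1/2}.$$

Moreover,

$$u_\rho(x)-u_r(x)=\frac1{2\pi}\int_{r<|z|<\rho}\nabla u(x+z)\cdot\frac z{|z|^2}\,dz.$$

By the Cauchy–Schwarz inequality, therefore, for $x\in D$,

$$|u_r(x)-v|\le A\,\mathcal E(u)^{1/2},\qquad A=\Big(\frac{\log K}{(1-\epsilon/2)\,2\pi\sigma^2p_*}\Big)^{1/2}+C.\tag{3.5}$$

Let $(\varphi_k)$ be an $\mathcal E$-orthonormal basis of the real functions in $H^1(B)$ with $\nu$-mean zero. Write $u-v=\sum\varphi_kc_k$, where $c_k\in\mathbb C^m$ and $\sum|c_k|^2=\mathcal E(u)$. Put $h_k=(\varphi_k)_r$. The scalar case of (3.5) gives $\sum_k h_k(x)^2\le A^2$ on $D$. Since $\int c_k^*\Phi c_k\,d\mathcal C=|c_k|^2$,

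$$\Big|\int v^*\Phi(u_r-v)\,d\mathcal C\Big|\le\sum_k\Big(\int h_k^2\,v^*\Phi v\,d\mathcal C\Big)^{1/2}|c_k|\le A\,|v|\,\mathcal E(u)^{1/2}.$$

Now decompose

$$|v|^2=\int v^*\Phi u\,d\mathcal C+\int v^*\Phi(u_r-u)\,d\mathcal C-\int v^*\Phi(u_r-v)\,d\mathcal C.$$

The first term has modulus at most $|v|\mathcal V(u)^{1/2}$. The second has modulus at most $|v|K^{1/2}\|u_r-u\|\le C|v|\mathcal E(u)^{1/2}$. Hence $|v|\le\mathcal V(u)^{1/2}+(A+C)\mathcal E(u)^{1/2}$, and (3.4) follows for large $K$.

*Step 2: the process watched in $B$.* The process $y_s=x_{\tau_s^B}$ is right continuous and strong Markov. Let $P_s$ be its semigroup. By (2.1), $s^{-1}\int_0^sP_bF\,db\to\int F\,d\nu$ for bounded Borel $F$. Applying this to $F$ and to $P_hF$ shows that $\nu$ is invariant. So $P_s$ is a strongly continuous contraction semigroup on $L_2(\nu)$. Call its generator $\mathcal A$.

The functions $u=\int_0^\infty e^{-s}P_sF\,ds$, with $F$ Lipschitz on $\bar B$, form a core. For such $u$, both $u$ and $\mathcal Au=u-F$ are bounded, and $u\in C^2(B)$ by interior elliptic regularity. Consider the martingale

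$$X_s=u(y_s)-u(y_0)-\int_0^s\mathcal Au(y_b)\,db.$$

Stationarity gives $\mathsf E_\nu|u(y_s)-u(y_0)|^2=2\operatorname{Re}\langle u-P_su,u\rangle_\nu$. Hence $s^{-1}\mathsf E_\nu|X_s|^2\to-2\operatorname{Re}\langle\mathcal Au,u\rangle_\nu$ as $s\to0$.

On the other hand, if the process starts at $x\in B$, then $y_s=x_{\mu(B)s}$ until it leaves a small disc about $x$. Stopping there and using Itô's formula, we get

$$\liminf_{s\to0}s^{-1}\mathsf E_x|X_s|^2\ge\mu(B)\sigma^2|\nabla u(x)|^2.$$

By Fatou's lemma, $u\in H^1(B)$ and

$$-\operatorname{Re}\langle\mathcal Au,u\rangle_\nu\ge\mathcal E(u).\tag{3.6}$$

*Step 3: the matrix exponential.* Put $\theta=(1-\epsilon)/(\epsilon\Gamma)$. By (3.4) and the Cauchy–Schwarz inequality,

$$\mathcal E(u)+\theta\mathcal V(u)\ge\frac{1-\epsilon}\Gamma\,\|u\|^2_{L_2(\nu)}.\tag{3.7}$$

Corollary 3.3 of [18] and Jensen's inequality provide a fixed probability measure $\beta_0$ on $\mathbb R$ such that, for any finitely many Hermitian matrices $H_k$,

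$$\operatorname{tr}\exp\Big(\sum_kH_k\Big)\le\int\Big\|\prod_k\exp\Big(\frac{1+i\xi}2H_k\Big)\Big\|_{\rm F}^2\,\beta_0(d\xi).$$

Here $\|\cdot\|_{\rm F}$ is the Frobenius norm. Put $z=\frac12(1+i\xi)\theta\mu(B)$, and let $\Pi_s$ solve $\dot\Pi_s=-z\Pi_s\Phi(y_s)$ with $\Pi_0=I$. Approximate $s\mapsto\Phi(y_s)$ in $L_1[0,n]$ by positive semidefinite step functions. The corresponding products are contractions, so dominated convergence gives

$$\operatorname{tr}\exp\Big(-\theta\int_0^{\tau_n^B}\Phi(x_s)\,ds\Big)\le\int\operatorname{tr}(\Pi_n\Pi_n^*)\,\beta_0(d\xi).\tag{3.8}$$

On $L_2(\nu;\mathbb C^{m\times m})$, the Feynman–Kac semigroup $T_sU(x)=\mathsf E_x[\Pi_sU(y_s)\Pi_s^*]$ has generator $\mathcal A'U=\mathcal AU-z\Phi U-\bar zU\Phi$. This is a bounded perturbation of $\mathcal A$. Extend $\mathcal E$ and $\mathcal V$ to matrices by summing over columns. On the core, (3.6) and (3.7) give

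$$-\operatorname{Re}\langle\mathcal A'U,U\rangle_\nu\ge\tfrac12\big(\mathcal E(U)+\theta\mathcal V(U)\big)+\tfrac12\big(\mathcal E(U^*)+\theta\mathcal V(U^*)\big)\ge\frac{1-\epsilon}\Gamma\|U\|_{L_2(\nu)}^2.$$

Consequently $\|T_n\|\le e^{-(1-\epsilon)n/\Gamma}$. For every $\xi$, then,

$$\mathsf E_\nu\operatorname{tr}(\Pi_n\Pi_n^*)=\langle T_nI,I\rangle_\nu\le me^{-(1-\epsilon)n/\Gamma}.$$

By (3.8) and Markov's inequality, the probability in the Proposition is at most

$$m\exp\{\theta\epsilon^2n-(1-\epsilon)n/\Gamma\}=m\exp\{-(1-\epsilon)^2n/\Gamma\}.\qquad\blacksquare$$

### Proof of Lemma 1 for $d=2$

For given $n$, let $\Psi(x)$ be the matrix with columns $\psi_1(x),\ldots,\psi_{m(n)}(x)$. Define

$$H(x)=\Psi(x)^T\Psi(x)+\frac{1_D(x)}{nR(n)^2}I,\qquad\Sigma=\int H\,d\mathcal C,\qquad\Phi_n=\Sigma^{-1/2}H\Sigma^{-1/2}.\tag{3.9}$$

Then $\int\Phi_n\,d\mathcal C=I$ and $0\preceq\Phi_n\preceq K_nI$, where $K_n=1+m(n)\,nR(n)^2$.

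Choose $\kappa$ with $\kappa(R)<\kappa<\kappa^*$. For large $n$ we have $\log K_n\le2\kappa n/\log n$. Choose $\epsilon>0$ so that

$$(1-\epsilon)^3(1+\epsilon)^{-2}\,\pi\sigma^2p_*/\kappa>1-\delta,$$

and put $n_k=(1+\epsilon)^k$. Apply the Proposition to $\Phi_{n_{k+2}}$ at time $\tau^B_{n_k}$. The resulting probabilities are $O(n_k^{-c})$, so they are summable. By (2.1), $\tau^B_{n_k}\le\tau_{n_{k+1}-1}$ for large $k$. Thus, for almost every starting point in $B$, almost surely,

$$\int_0^{\tau_{n_{k+1}-1}}\Phi_{n_{k+2}}(x_s)\,ds\succeq\epsilon^2n_kI\quad\text{for all large }k.$$

This statement does not involve $B$, so it holds for almost every starting point in the plane. Since $x_1$ has a density, it applies to the path after time $1$. Since $\mathcal J(1)\le1$, it then holds for the path from $x_0$, with upper limit $\tau_{n_{k+1}}$.

For large $t$ with $n_{k+1}<\mathcal J(t)\le n_{k+2}$, it follows that

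$$\epsilon^2n_k\|f_a\|^2\le\mathcal J(t)\Big(\|f_a\|_t^2+\frac{|a|^2}{n_{k+2}R(n_{k+2})^2}\Big),\qquad a\in\mathbb R^{m(n_{k+2})}.$$

Members of $2S_t$ have $|a|\le|a|_1\le2R(n_{k+2})$, and the lemma follows. $\blacksquare$

### Proof of Lemma 1 for $d\ge3$

We extract many more than $n$ conditionally independent points from the path. We then apply the following variant of the bound in [5].

**Lemma 4.** *Let $X_1,\ldots,X_N$ be independent, not necessarily identically distributed. Let $\mathcal F$ be the absolutely convex hull of $m$ real measurable functions bounded by one, and put*

$$W=\sup_{f\in\mathcal F}\sum_i\big(\mathsf Ef(X_i)^2-144f(X_i)^2\big).$$

*Then $\log\mathsf Ee^{W/36}\le C\log(2m)\log(2N)$, with $C$ absolute.*

*Proof.* Let $(X_i')$ be an independent copy of $(X_i)$. By Jensen's inequality we may replace $\mathsf Ef(X_i)^2$ by $f(X_i')^2$. Condition on the $N$ unordered pairs, and label their $2N$ points. What remains random is a fair choice of the primed member of each pair.

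Write $f=\sum a_j\varphi_j$, where $a$ is a probability vector and the $\varphi_j$ are the $m$ functions and their negatives. Start with the uniform probability vector $b$, and write $f^b=\sum b_j\varphi_j$. For $l=1,2,\ldots$, put $\theta_l=2^{-l}$ and proceed as follows. While one of the $2N$ points $x$ and a sign $s$ satisfy $s(f(x)-f^b(x))>\theta_l$, multiply each $b_j$ by $e^{s\theta_l\varphi_j(x)}$ and renormalize. When there is no such point, end level $l$.

By Hoeffding's lemma, an update lowers the relative entropy $\sum a_j\log(a_j/b_j)$ by at least $\theta_l^2/2$. This entropy is nonnegative and starts at no more than $\log2m$. So the numbers $T_l$ of updates at the successive levels satisfy

$$\sum_l\theta_l^2T_l\le2\log2m.\tag{3.10}$$

At the end of level $l$, let $A_l$ be the set of points at which $|f^b|>2\theta_l$. On the $2N$ points,

$$\{|f|>3\theta_l\}\subset A_l\subset\{|f|>\theta_l\}.$$

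The set $A_l$ is determined by a word of length $L_l=\sum_{k\le l}(T_k+1)$ in an alphabet of $4N+1$ letters. There is one letter for each point and sign, and one for the end of a level.

For a fixed set $A$, let $A'$ and $A^\circ$ count its primed and unprimed points. Since $(e^{1/3}+e^{-1})/2<1$, we have $\mathsf E\exp(A'/3-A^\circ)\le1$. Let $Y$ be the supremum, over all words that end a level, of

$$A'/3-A^\circ-(\text{length of the word})\log(8N+2).$$

Summing over words gives $\mathsf Ee^Y\le\sum_{k\ge1}2^{-k}=1$. For every $f$ and $l$,

$$A_l'\le3A_l^\circ+3L_l\log(8N+2)+3Y.$$

Multiply by $36\theta_l^2$ and sum over $l$. For $|y|\le1$,

$$\sum_l\theta_l^21\{|y|>3\theta_l\}\ge\frac{y^2}{36},\qquad\sum_l\theta_l^21\{|y|>\theta_l\}\le\frac43y^2.$$

Also $\sum\theta_l^2L_l=\frac43\sum\theta_l^2(T_l+1)\le C\log2m$, by (3.10). Therefore

$$\sum_if(X_i')^2\le144\sum_if(X_i)^2+C\log(2m)\log(2N)+36Y.\qquad\blacksquare$$

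Now let $n$ be a large power of two. Partition $D$ into congruent cubes $Q$ of side $r$, where

$$A\log n\le nr^{d-2}\le2A\log n$$

and $A$ is a constant to be chosen. Put $h=r^2$. Call an integer $j$ a *$Q$-step* if $x_{jh}$ and $x_{(j+1)h}$ both lie in $Q$.

Let $Y_k$ count the $Q$-steps with $[jh,(j+1)h]\subset[e_k+\frac12,e_k+1]$. Conditionally on the past at $e_k$, (3.1) gives

$$\mathsf EY_k\ge cr^{d-2},\qquad\mathsf EY_k^2\le\Big(3+C\sum_{l\ge1}l^{-d/2}\Big)\mathsf EY_k.$$

The series converges because $d\ge3$. So $Y_k\ge1$ with conditional probability at least $c_0r^{d-2}$, where $c_0$ does not depend on $A$. The number of $Q$-steps completed by time $\tau_n$ therefore dominates a binomial variable with parameters $n$ and $c_0r^{d-2}$.

There are at most $Cn^3$ cubes. Choose $A$ large. Chernoff's bound then shows that, except with probability $1/n$,

$$\text{every }Q\text{ has at least }b=\lfloor c_0nr^{d-2}/2\rfloor\text{ steps completed by time }\tau_n.\tag{3.11}$$

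The same estimate shows that every $Q$ has infinitely many steps almost surely.

List the first $b$ steps of all the cubes as $j_1,\ldots,j_N$. This list is measurable with respect to $\mathcal G=\sigma(x_{jh}:j\ge0)$, and $N$ is of order $n/h$. Put $X_i=x_{(j_i+U_i)h}$, where the $U_i$ are uniform on $[\frac13,\frac23]$ and independent of each other and of the path.

Given $\mathcal G$, the pieces of the path are independent bridges, so the $X_i$ are independent. By (3.1), the bridge density satisfies

$$\frac{q_{uh}(x,y)\,q_{(1-u)h}(y,x')}{q_h(x,x')}\ge cr^{-d}\qquad(x,x',y\in Q,\ \tfrac13\le u\le\tfrac23).$$

Hence, for $f$ vanishing off $D$,

$$\sum_i\mathsf E[f(X_i)^2\mid\mathcal G]\ge\frac{cn}h\|f\|^2.$$

On the event (3.11) we also have

$$\sum_i\mathsf E[f(X_i)^2\mid\text{path}]\le\frac3h\int_0^{\tau_n}f(x_s)^2ds.$$

Apply Lemma 4, given $\mathcal G$, to one coordinate of $\psi_1,\ldots,\psi_{m(2n)}$. By the inequalities of Jensen and Markov, $\mathsf E[W\mid\text{path}]\le C(\log n)^2$ except with probability $1/n$. Add over the $d$ coordinates and use homogeneity. Except with probability $C/n$,

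$$\|f_a\|^2\le\frac Cn\int_0^{\tau_n}|f_a(x_s)|^2ds+C|a|_1^2\,\frac{h(\log n)^2}n\quad\text{for all }a\in\mathbb R^{m(2n)}.$$

By the Borel–Cantelli lemma, this holds almost surely for all large powers of two. Finally, $h(\log n)^2/n\le CR^*(n)^{-2}$. If $n<\mathcal J(t)\le2n$, members of $2S_t$ have $|a|_1\le2R(2n)=o(R^*(n))$. Lemma 1 follows. $\blacksquare$

### Proof of Lemma 2

Let $n$ be a large power of two, and use the notation (3.9), now in any dimension. The martingale $X_t=\Sigma^{-1/2}\int_0^t\Psi(x_s)^Tdw_s$ has bracket $G_t\preceq\int_0^t\Phi_n(x_s)\,ds$.

We first check that $\mathsf E\operatorname{tr}G_{\tau_n}\le n^C$. For $d\ge3$ this holds because $K_n$ is bounded by a power of $n$. For $d=2$, apply (3.2) with $V=\operatorname{tr}\Phi_n$ and $h=1/K_n$. This gives the bound $Cn\,m(n)(1+\log K_n)$, and $\log K_n\le Cn$.

By Markov's inequality, (3.3) and the Borel–Cantelli lemma, almost surely for all large $n$,

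$$X_t^T(I+G_t)^{-1}X_t\le Cm(n)\log n\qquad(t\le\tau_n).$$

The Cauchy–Schwarz inequality now gives, for $n/2<\mathcal J(t)\le n$ and $f\in2S_t$,

$$Z_t(f)^2\le Cm(n)\log n\,\big(\|f\|^2+4/n+\mathcal J(t)\|f\|_t^2\big).$$

Since $m(n)\log n=o(n)$, the lemma follows. $\blacksquare$

### Proof of Lemma 3

The new fields will be sums of peaks on small balls, each coupled to a very small multiple of one oscillating field. The coupling rewards the likelihood for making the peaks on unvisited balls large.

*Step 1: parameters.* Put $\Lambda(r)=\log(1/r)$ for $d=2$, and $\Lambda(r)=r^{2-d}/(d-2)$ for $d\ge3$. Let $\beta=\frac12\sigma^2s_dp_*$, where $s_d$ is the area of the unit sphere in $\mathbb R^d$. Choose $0<\gamma<1-\delta$ and $\theta$ with $\gamma\theta>\beta$, as follows.

* If $d=2$, take $\kappa^*<\theta<\theta'<\kappa(R)$ and $\gamma$ close to $1-\delta$. Let $n\to\infty$ along a sequence on which $\log R(n)\ge\theta'n/\log n$.
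* If $d\ge3$, take $\gamma=(1-\delta)/(12d)$ and $\theta$ large. Let $n\to\infty$ along a sequence on which $R(n)\ge cR^*(n)$.

Put $N=\lfloor n^\gamma\rfloor$, and define $r$ by $\Lambda(r)=\theta n/\log n$. In both cases $Nr\to0$ and $\Lambda(1/N)/\Lambda(r)\to0$. Also, for some $c_1>0$,

$$R(n)^2r^d\log n\ge c_1,\qquad N^{12}(r^{-2}+n)\log(n/r)=o(R(n)^2).\tag{3.12}$$

For $d=2$ this holds because $rR(n)$ outgrows every power of $n$. For $d\ge3$ it holds because $R^*(n)^2$, $r^{-d}/\log n$ and $nr^{-2}/(\log n)^2$ have the same order, while $N^{12}\le n^{1/d}$.

*Step 2: unvisited balls.* Let $y^*\ne x_0$ be an interior point of $D$. Take points $y_1,\ldots,y_N$, at mutual distances at least $2/N$, which converge uniformly to $y^*$ as $n\to\infty$. A cubic grid will do. Let $B_i$ be the closed ball of radius $r$ about $y_i$. We show that, for suitable $y^*$ and $\epsilon\in(0,1)$,

$$\mathsf P\big(\text{at least }\log n\text{ of the }B_i\text{ are unvisited up to time }\tau_{(1+\epsilon)n}\big)\to1.\tag{3.13}$$

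Choose $\rho$ so that the ball of radius $2\rho$ about $y^*$ lies in $D$. Let $\vartheta$ be smooth and nonincreasing, equal to one near $0$ and to zero on $[\rho,\infty)$. With $\lambda=2\sup_D|g|/\sigma^2$, put

$$\zeta(s)=\int_s^\infty v^{1-d}e^{\lambda v}\vartheta(v)\,dv,\qquad\omega(x)=\frac{\sigma^2}2|x|^{1-d}e^{\lambda|x|}\,|\vartheta'(|x|)|.$$

Then $\zeta(s)\sim\Lambda(s)$ as $s\to0$. Direct differentiation gives, for large $n$ and $x\ne y_i$,

$$\Big(\frac{\sigma^2}2\Delta+g\cdot\nabla\Big)\zeta(|x-y_i|)\le\omega(x-y_i)\le\omega^*(x):=\omega(x-y^*)+\epsilon1_D(x).\tag{3.14}$$

We have $\int\omega\,dx\le\frac12\sigma^2s_de^{\lambda\rho}$. Since $\gamma\theta>\beta$, we can fix $y^*$, $\rho$ and $\epsilon$ so that

$$\beta':=(1+\epsilon)^2\int\omega^*d\mathcal C<\gamma\theta.$$

Put $\Omega_t=\int_0^t\omega^*(x_s)\,ds$. By (2.1), $\Omega_{\tau_{(1+\epsilon)n}}\le\beta'n$ with probability tending to one.

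Let $U_t$ be the number of balls unvisited up to time $t$, and let $T$ be the first time that $U_t\le\log n$. Let $u_t$ be the average of $\zeta(|x_t-y_i|)/\zeta(r)$ over the unvisited balls. At most one center is at distance less than $1/N$ from $x_t$. Therefore, for $t\le T$,

$$0\le u_t\le\epsilon_n:=\frac1{\lfloor\log n\rfloor}+\frac{\zeta(1/N)}{\zeta(r)}\to0.$$

Put $a=1/(1-2\epsilon_n)$. We claim that

$$Y_t=\frac{1+au_t}{U_t}\exp\{-a\Omega_t/\zeta(r)\},$$

stopped at $T$, is a supermartingale. Between visits to new balls, this follows from (3.14) and Itô's formula. At a visit to a new ball, $(U,u)$ jumps to $\big(U-1,(Uu-1)/(U-1)\big)$. The jump of $Y$ is nonpositive provided that

$$1+au\le\frac{aU(1-u)}{U-1}.$$

This holds because $u\le\epsilon_n$ and $1+a\epsilon_n=a(1-\epsilon_n)$.

Since $Y_0\le2/N$, the maximal inequality gives

$$\mathsf P(T<\infty,\ \Omega_T\le\beta'n)\le\frac{2\log n}N\exp\{a\beta'n/\zeta(r)\}=n^{-\gamma+\beta'/\theta+o(1)}\to0.$$

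This proves (3.13).

*Step 3: visited balls.* Let $\mathbf e$ be the first unit vector, and put

$$b_i(x)=\tfrac12(1-|x-y_i|/r)_+\,\mathbf e.$$

Let $O$ be the time spent within distance $2r$ of the centers up to $\tau_{2n}$. By (3.2) with $h=r^2$,

$$\mathsf EO\le CnNr^2\log(1/r)=o(n).$$

By Fubini's theorem there is thus a deterministic $n'\in[n,(1+\epsilon)n]$ such that, with probability tending to one, $x_{\tau_{n'}}$ is farther than $2r$ from every center. From now on write

$$t=\tau_{n'},\qquad R=R(n')\ge R(n),\qquad T_i=\int_0^t|b_i(x_s)|^2ds.$$

After the first visit to $B_i$, consider $|x_s-y_i|/r$ on the time scale $r^2$. It starts at $1$. While in $[\frac12,2]$, it is $\sigma$ times a Brownian motion plus a bounded drift. Put $\varepsilon=N^{-2}$. Comparison with a constant drift shows that it reaches $1-2\varepsilon$ before $2$, except with probability $C\varepsilon$. By Doob's inequality it then stays within $\varepsilon$ of that level for a time $\varepsilon^3$, again except with probability $C\varepsilon$. During this time $|b_i|\ge\varepsilon/2$.

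Summing over $i$, we find that with probability tending to one,

$$T_i\ge T_0:=\tfrac14N^{-10}r^2\quad\text{for every ball visited by time }t.\tag{3.15}$$

Apply (3.3) to each martingale $Z_s(b_i)/\sqrt{T_0}$, with $u=2\log N$, and apply Markov's inequality to $O$. With probability tending to one,

$$Z_t(b_i)^2\le CT_i\log(n/r)\ \text{ for all }i,\qquad O\le nN^2r^2\log(1/r).\tag{3.16}$$

Here we used that $T_i$ and $Z_t(b_i)$ both vanish for an unvisited ball.

*Step 4: the new fields.* Let $M=m(n')-m'$, which is of order $n^{1-\delta}$. By [14], whenever $M\ge CN$ there are $M$ vectors $\xi_j\in\{-1,1\}^N$ whose absolutely convex hull contains

$$c\,\{z:\ |z|_\infty\le1,\ |z|\le\sqrt{\log(eM/N)}\},$$

with $c$ and $C$ absolute. Since $\gamma<1-\delta$, there is a $c_2>0$, depending only on $\gamma$ and $\delta$, such that for large $n$ every $z\in\mathbb R^N$ can be written as

$$z=\sum_ja_j\xi_j,\qquad|a|_1\le c_2^{-1}\max\big(|z|_\infty,\ |z|/\sqrt{\log n}\big).\tag{3.17}$$

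Let $\chi(x)=\sin(k\,x\cdot\mathbf e)\,1_D(x)\,\mathbf e$, with $k$ to be chosen, and let $\eta=1/(2NRn)$. Define

$$\psi_{m'+j}=\sum_{i=1}^N\xi_{ji}(b_i+\eta\chi),\qquad j=1,\ldots,M.$$

These fields are Lipschitz on $D$ and bounded by one. Every $\alpha\in S_t$ has the form

$$\alpha=v+b+s\chi,\qquad b=\sum_iz_ib_i,\qquad s=\eta\sum_iz_i.\tag{3.18}$$

Here $v$ is a combination of $\psi_1,\ldots,\psi_{m'}$ with coefficients of $\ell_1$ norm at most $R$. Also $|z|_\infty\le R$, so $|s|\le1/(2n)$.

The first coordinate of the path has a local time, so its occupation measure is absolutely continuous. Keep $n$ fixed and let $k\to\infty$. By the Riemann–Lebesgue lemma, almost surely,

$$\int_0^t(\chi\cdot f)(x_u)\,du\to0\ \text{ for each bounded Borel }f,\qquad\int_0^t|\chi(x_u)|^2du\to n'/2.$$

By the second limit, $Z_t(\chi)$ converges in law to a centered normal variable with variance $n'/2$. We can therefore fix $k$ so that, except with probability $Cn^{-1/2}$,

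$$3<\sigma|Z_t(\chi)|\le n,\qquad\Big|\int_0^t\chi\cdot(g-v-b)(x_u)\,du\Big|\le1\ \text{ for all }v,b\text{ as in (3.18)}.\tag{3.19}$$

The derivative of $\ell_t$ at $\alpha$ in the direction $\chi$ is

$$\sigma Z_t(\chi)+\int_0^t\chi\cdot(g-v-b)(x_u)\,du-s\int_0^t|\chi(x_u)|^2du.$$

On the event (3.19), this derivative is nonzero at every $\alpha\in S_t$.

*Step 5: no maximizer is close to $g$.* Work on the events (3.13), (3.15), (3.16) and (3.19), whose intersection has probability tending to one. Suppose that some $\alpha\in M_t$ satisfies $\|\alpha-g\|\le\epsilon_0\le1$, and write it as in (3.18).

Off the balls, $\alpha=v+s\chi$. The total volume of the balls tends to zero, and all norms on the span of $\psi_1,\ldots,\psi_{m'}$ are equivalent. So, for large $n$, $v$ has a representation with coefficients of $\ell_1$ norm at most $C'$, and $\sup|v|\le C'$. Here $C'$ denotes constants that may depend on the initial list but not on $n$.

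Restricting $\alpha-g$ to the balls now gives $\|b\|\le\epsilon_0+o(1)$. Also $\|b\|^2\ge c_3r^d|z|^2$, where $c_3$ depends only on $d$ and $p_*$. Choose $\epsilon_0<\frac14c_2\sqrt{c_1c_3}$, which is independent of the initial list. By (3.12), for large $n$,

$$|z|<\tfrac12c_2R\sqrt{\log n}.\tag{3.20}$$

Next we bound the visited coordinates. Since $v\in S_t$, we have $\ell_t(\alpha)\ge\ell_t(v)$. By (3.19), $\ell_t(\alpha)\le\ell_t(v+b)+1$. With $Q=\sum z_i^2T_i$, these inequalities and (3.16) give

$$\frac Q2\le\sigma Z_t(b)+\int_0^t(g-v)\cdot b(x_u)\,du+1\le C'\sqrt Q\,\Big(\sqrt{N\log(n/r)}+\sqrt O\Big)+1.$$

Hence, by (3.15), (3.16) and (3.12),

$$\sum_{i\text{ visited}}z_i^2\le Q/T_0\le C'N^{12}(r^{-2}+n)\log(n/r)=o(R^2).\tag{3.21}$$

Let $\mathcal U$ be the set of unvisited indices, so that $|\mathcal U|\ge\log n$. Define $z^\pm$ by keeping the visited coordinates of $z$ and setting

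$$z_i^\pm=\pm\tfrac12c_2R\sqrt{\log n/|\mathcal U|}\qquad(i\in\mathcal U).$$

Let $\alpha^\pm$ be given by (3.18), with the same $v$ and with $z^\pm$ in place of $z$. By (3.17) and (3.21), each $\alpha^\pm$ has a representation with coefficients of $\ell_1$ norm at most $C'+o(R)+R/2$. Thus $\alpha^\pm\in S_t$ for large $n$. By (3.20),

$$\sum_{i\in\mathcal U}z_i^-<\sum_{i\in\mathcal U}z_i<\sum_{i\in\mathcal U}z_i^+.$$

Along the observed path, therefore, $\alpha^+-\alpha$ is a positive multiple of $\chi$, and $\alpha^--\alpha$ is a negative multiple of $\chi$. Since $\alpha$ maximizes $\ell_t$ over the convex set $S_t$, the derivative of $\ell_t$ at $\alpha$ in the direction $\chi$ must vanish. This contradicts Step 4.

Taking $n$ large proves Lemma 3, and completes the proof of the Theorem. $\blacksquare$
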